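# Advance Service Reservations within 1 − 1/e − ε of the Optimal Online Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the reservation model of Stein, Truong and Wang. Customers of different sizes arrive by known non-homogeneous Poisson processes, and each must immediately be assigned to a resource or rejected. Those authors guarantee a fraction 0.321 of the optimal offline utilization, and hence of the utilization of the optimal online policy. Jiang, Ma and Zhang raised the fraction to 0.3557.

We strengthen the guarantee in two directions. Against the optimal *online* policy, we obtain 1 − 1/e − ε ≈ 0.632 for arbitrary sizes and rewards, in time polynomial in the input, the expected number of customers and 1/ε. Against the *offline* optimum, when rewards equal sizes, we obtain 0.362 using only expected total demands, even if an adversary orders the realized customers. The latter bound rises to 0.432 when every resource has an identical copy.

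**Key words:** analysis of algorithms, online resource allocation, approximate dynamic programming

## 1. Introduction

A system holds several resources of limited capacity and faces a random stream of customers. A customer can use only some resources, and the amount she needs may depend on the resource. Bookings are immediate and final, and requests cannot be served in part. Stein, Truong and Wang (2020), henceforth STW, studied this problem with three applications in view.

**Service reservation.** Resources are clinic sessions, and patients need visits of different lengths.

**Advertising.** Resources are budgets, and a bid must fit entirely within the budget that remains.

**Freight.** Resources are containers, and shipments differ in size and deadline.

STW's main theorem gives a 0.321-competitive algorithm for maximizing utilization. They also show that no algorithm is better than 1/2-competitive. Their aim was a tractable substitute for the optimal dynamic policy, but comparison with an offline optimum can never certify more than half of that policy's value in the worst case.

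This paper proves the following, all for Poisson demand.

1. **A guarantee of 1 − 1/e − ε against the optimal online policy** (Theorem 3). It holds for all sizes and all nonnegative rewards. In contrast, the algorithms of STW and of Jiang, Ma and Zhang can earn less than 0.44 of this benchmark (Proposition 1).
2. **A competitive ratio of 0.362 for utilization** (Theorem 1). Like STW's theorem, it holds resource by resource against the static LP. It needs no forecast of arrival times.
3. **A competitive ratio of at least 0.432 for utilization when each resource belongs to a group of k ≥ 2 identical resources** (Theorem 2). The bound tends to 1/2 as k grows.

The first result is the principal one, and its benchmark is necessarily weaker than the offline optimum. Against the offline optimum on general instances, the gain over the published 0.3557 is small. We do not claim that 0.362 is optimal, and we do not close the gap to 1/2.

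## 2. Literature Review

### 2.1 Stochastic knapsack and assignment problems

Alaei, Hajiaghayi and Liaghat (2013) route customers at random according to a static LP and control each resource separately, as do STW. Within this framework, Jiang, Ma and Zhang (2022) obtain 0.3557 when rewards equal sizes, and 1/(3 + e⁻²) ≈ 0.319 for general rewards. They work in discrete time, with Poisson arrivals as a limit. Their method uses the arrival probabilities period by period, and does not cover an adversary who sees the realizations before choosing the order.

**Table 1. Guarantees for requests of unrestricted size.**

| Reference | Guarantee | Benchmark | Assumption |
|---|---|---|---|
| STW | 0.321 | static LP | reward = size |
| Jiang et al. | 0.3557 | static LP | reward = size |
| Jiang et al. | 0.319 | static LP | any rewards |
| Theorem 1 | 0.362 | static LP | reward = size, any order |
| Theorem 2 | 0.432 | static LP | also at least two copies |
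| Theorem 3 | 1 − 1/e − ε | optimal online policy | any rewards |

### 2.2 Adversarial knapsack problems

Ma, Simchi-Levi and Zhao (2019) analyze size thresholds without distributional assumptions. Cygan, Jeż and Sgall (2016) show that First Fit is 1/2-competitive for two or more identical knapsacks. Theorem 2 combines their observation with STW's method of rounding sizes and applying Jensen's inequality. Theorem 1 also uses that method.

### 2.3 Approximating the optimal online policy

Papadimitriou et al. (2021) passed 1/2 against the optimal online policy for matching, where each resource serves one customer. Braverman, Derakhshan and Molina Lovett (2022) reached 1 − 1/e for matching, and later work improves on this. Li and Yuan (2013) give an approximation scheme for one knapsack with relaxed capacity. These results do not cover many knapsacks with resource-dependent sizes.

Theorem 3 borrows four tools:

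- Lagrangian decomposition of dynamic programs (Adelman and Mersereau 2008);
- rounding of monotone value functions (Halman et al. 2009);
- projected gradient steps (Zinkevich 2003);
- the offline rounding of Fleischer et al. (2011), in which bins choose independently and a contested item goes to the bin that values it most.

Auxiliary independent Markov chains also appear in stationary matching (Aouad and Sarıtaç 2022). The step added here is Lemma 5, which keeps adaptive resources exactly independent while steering real customers to the best willing resource.

Section 3 states the model. Section 4 bounds the performance of existing algorithms, and Section 5 bounds the optimal online objective. Section 6 proves Theorems 1 and 2, and Section 7 proves Theorem 3.

## 3. Model and Performance Metric

There are $m$ resources with capacities $c_j>0$ and $n$ customer types. The types arrive on $[0,T]$ by independent Poisson processes with known rates $\lambda_i(t)$. Put $\Lambda_i=\int_0^T\lambda_i(t)\,dt$ and $\Lambda=\sum_i\Lambda_i<\infty$.

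Assigning type $i$ to resource $j$ consumes $u_{ij}\in[0,c_j]$ and earns $r_{ij}\ge0$. An infeasible pair has $u_{ij}=r_{ij}=0$. STW's *utilization model* is the case $r_{ij}=u_{ij}$.

Let OPT be the offline optimum, and let ON be the supremum of the expected rewards of all online algorithms. An algorithm with reward ALG is *α-competitive* if $\mathbf E[\mathrm{ALG}]\ge\alpha\,\mathbf E[\mathrm{OPT}]$. It is *α-approximate* if $\mathbf E[\mathrm{ALG}]\ge\alpha\,\mathrm{ON}$.

For the utilization model, STW show that $\mathbf E[\mathrm{OPT}]$ is at most

$$V^{LP}=\max\Big\{\sum_{i,j}u_{ij}x_{ij}:\ \sum_i u_{ij}x_{ij}\le c_j\ \ \forall j,\quad \sum_j x_{ij}\le\Lambda_i\ \ \forall i,\quad x\ge0\Big\}.\tag{1}$$

Fix an optimal solution $x^*$ and put $U_j=\sum_i u_{ij}x^*_{ij}$. *Static routing* sends each type-$i$ customer independently to resource $j$ with probability $x^*_{ij}/\Lambda_i$, and rejects her with the remaining probability. The routed counts are independent Poisson variables with means $x^*_{ij}$.

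Running times count real arithmetic operations and random draws. For running-time claims only, we assume explicitly given piecewise constant rates.

## 4. Upper Bound on the Approximation Ratio of Existing Algorithms

A sharper analysis of the existing algorithms could not yield Theorem 3.

**Proposition 1.** *In the utilization model, neither of the following is 0.44-approximate:*

*(a) any algorithm that uses static routing and serves customers only at the resource to which they are routed;*

*(b) STW's refined algorithm RLS.*

*Proof.* (a) We adapt STW's tightness example. Take unit capacities and one type, with size $1/2+\varepsilon$ on resource 1 and size $1/2$ elsewhere. Let $\Lambda=1/(1/2+\varepsilon)$. The unique optimum of (1) routes everyone to resource 1, which earns at most $(1/2+\varepsilon)(1-e^{-\Lambda})$. Giving each customer a fresh resource earns at least $\Lambda/2-o(1)$ as $m\to\infty$. As $\varepsilon\to0$, the ratio of these quantities tends to $(1-e^{-2})/2<0.44$.

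(b) Take one unit resource. Type 1 arrives first, with size $\varepsilon$ and expected total size 0.45. Type 2 arrives afterwards, with size 0.55 and $\Lambda_2=1$.

The two thresholds in STW's definition of a type-A resource both exceed 0.46 here. The resource is therefore of type B, so RLS rejects type 1 and earns $0.55(1-1/e)$. Reserving capacity 0.45 for type 1 and 0.55 for type 2 earns $0.45-o(1)$ more as $\varepsilon\to0$. The limiting ratio is below 0.436. ∎

## 5. Upper Bound on the Optimal Online Objective

We place prices on customers, which separates the resources while retaining the dynamics of each one. Rewards are arbitrary in this section. Define

$$\bar r_i=\max_j r_{ij},\qquad W=\sum_i\Lambda_i\bar r_i,$$

and assume $W>0$. Serving only the first type-$i$ customer earns $\bar r_i(1-e^{-\Lambda_i})\ge\bar r_i\Lambda_i/(1+\Lambda)$. Hence

$$W\le n(1+\Lambda)\,\mathrm{ON}.\tag{2}$$

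Fix $\delta\in(0,1)$. Divide the horizon into $K=\lceil\Lambda/\delta\rceil$ periods $[t_{k-1},t_k)$, each with at most $\delta$ expected arrivals. For $t$ in period $k$, put

$$\omega(t)=\exp\Big(-\sum_i\int_{t_{k-1}}^t\lambda_i(s)\,ds\Big)\ge1-\delta,\qquad p_{ki}=\int_{t_{k-1}}^{t_k}\lambda_i(t)\omega(t)\,dt.$$

Thus $p_{ki}$ is the probability that period $k$ has a first customer and she is of type $i$. Note that $\sum_{k,i}p_{ki}\bar r_i\le W$.

For prices $\beta\in[0,1]^{K\times n}$, the *net reward* is $\rho_{kij}=r_{ij}-\beta_{ki}\bar r_i$. For a fixed resource $j$, define an operator on functions of the remaining capacity $s$:

$$(T_kf)(s)=f(s)+\sum_{i:\,u_{ij}\le s}p_{ki}\big(\rho_{kij}+f(s-u_{ij})-f(s)\big)^+.$$

Set $f_{K+1}=0$, $f_k=T_kf_{k+1}$ and $V_j(\beta)=f_1(c_j)$.

**Proposition 2.** *For every $\beta\in[0,1]^{K\times n}$,*

$$\mathrm{ON}\le\delta W+\sum_{k,i}p_{ki}\bar r_i\beta_{ki}+\sum_jV_j(\beta).$$

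*Proof.* Fix an online algorithm. Customers who are not first in their period contribute at most $\sum_i\int\lambda_i(t)(1-\omega(t))\bar r_i\,dt\le\delta W$.

Split the reward of each served first customer into $\beta_{ki}\bar r_i$ and $\rho_{kij}$. She is served at most once, so the price terms have expected total at most $\sum_{k,i}p_{ki}\bar r_i\beta_{ki}$.

Now fix $j$. Let $S_k$ be $c_j$ minus the sizes of the first customers assigned to $j$ before period $k$. Let $Y_k$ be the net reward that $j$ obtains from the first customer of period $k$. She can be assigned to $j$ only if her size is at most $S_k$, and her type is independent of the history before the period. Therefore

$$\mathbf E[Y_k+f_{k+1}(S_{k+1})\mid\text{history before period }k]\le f_k(S_k).$$

Summing over $k$ gives $\mathbf E\sum_kY_k\le V_j(\beta)$. ∎

## 6. Basic Online Algorithm

This section concerns the utilization model, and requests of size zero are ignored. STW's basic algorithm reserves each resource either for requests above half its capacity or for the rest. We let the two classes overlap, so that medium requests are always admitted.

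Let $\theta=0.362$. For a size $u$ measured as a fraction of capacity, define two weights:

| | $0\le u\le\theta$ | $\theta<u<1-\theta$ | $1-\theta\le u\le1$ |
|---|---|---|---|
| $a(u)$ | $u/\theta$ | $(1-\theta-u)/(1-2\theta)$ | $0$ |
| $b(u)$ | $0$ | $(u-\theta)/(1-2\theta)$ | $u/(1-\theta)$ |

In every case,

$$\theta a(u)+(1-\theta)b(u)=u.\tag{3}$$

**Overlapping Large-or-Small (OLS) Algorithm:**

1. (Pre-processing step) Solve (1). For each $j$ with $U_j>0$, compute $B_j=(c_j/U_j)\sum_ix^*_{ij}\,b(u_{ij}/c_j)$.
2. (Reservation step) If $B_j\ge0.84$, resource $j$ admits sizes greater than $\theta c_j$. Otherwise it admits sizes less than $(1-\theta)c_j$.
3. (Routing step) Use static routing.
4. (Admission step) Accept a routed customer if her size is admitted and fits.

In the next two lemmas, $X$ is a random multiset containing independent Poisson numbers of requests of sizes $u_i\in(0,1]$, with means $\nu_i$. Put $A=\sum_i\nu_ia(u_i)$ and $B=\sum_i\nu_ib(u_i)$.

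**Lemma 1.** *Let $F_L(X)$ be the smallest size in $X$ that exceeds $\theta$, or 0 if there is none. If $B\ge0.84$, then $\mathbf EF_L(X)\ge\theta$.*

*Proof.* Introduce the sizes above $\theta$ in decreasing order, raising each mean continuously from 0 to $\nu_i$. Let $v$ be the current expectation of $F_L$.

While size $u$ is being introduced with mean $y$, we have $v(y)=u(1-e^{-y})+v(0)e^{-y}$. Thus $v'=u-v$. Since $u>\theta$, once $v$ reaches $\theta$ it never falls below $\theta$.

Suppose that $v<\theta$ throughout. We claim that

$$u-v\ge b(u)(1-\theta-v).$$

For $u<1-\theta$, the difference between the two sides is $(1-b(u))(\theta-v)\ge0$. For $u\ge1-\theta$, it is $(b(u)-1)v\ge0$. Integrating shows that at the end

$$v\ge(1-\theta)(1-e^{-B})>0.638\cdot0.568>\theta,$$

where we used $e^{-0.84}<0.432$. This is a contradiction. ∎

**Lemma 2.** *Let $S$ and $M$ be the sum and maximum of the sizes in $X$ that are less than $1-\theta$, both zero if there are none. Put $F_S(X)=\min\{S,1-M\}$. If $A\ge1.28$, then $\mathbf EF_S(X)\ge\theta$.*

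*Proof.* Round these sizes independently. A size $u$ becomes $\theta$ with probability $a(u)$. Otherwise it becomes 0 if $u\le\theta$, and $1-\theta$ if $u>\theta$.

The rounding preserves means, and $\min\{S,1-M\}$ is concave in the vector of sizes. By Jensen's inequality conditional on $X$, rounding cannot increase its expectation.

Let $N$ and $N'$ count the rounded sizes equal to $\theta$ and $1-\theta$. They are independent Poisson variables, and $\mathbf EN=A$. There are two cases.

- If $N'\ge1$, the rounded value is $\theta$.
- If $N'=0$, it is $0$, $\theta$ or $1-\theta$ according as $N=0$, $N=1$ or $N\ge2$. Here we use $2\theta\ge1-\theta$.

Consequently,

$$\mathbf EF_S(X)-\theta\ge P(N'=0)\,e^{-A}\big[(1-2\theta)(e^A-1-A)-\theta\big].$$

The bracket increases with $A$. Since $e^{1.28}>3.596$, it is at least $0.276\cdot1.316-0.362>0$. ∎

**Theorem 1.** *In the utilization model, OLS allocates at least $0.362\,U_j$ of each resource $j$ in expectation, and is therefore 0.362-competitive. This holds even if an adversary orders the customers after seeing all of them and their routing.*

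*Proof.* Scale $c_j$ to 1 and let $\mu=U_j\in(0,1]$. Let $Y$ be the multiset of sizes routed to $j$.

Under the first reservation, the first admitted customer is accepted, so the final load is at least $F_L(Y)$. Under the second, either all admitted customers are accepted, or one of size at most $M$ fails to fit. The load is then at least $F_S(Y)$. Both bounds hold in every order.

Let $X$ have means $\nu_i=x^*_{ij}/\mu$. Then $B=B_j$, and (3) gives $\theta A+(1-\theta)B=1$. If $B<0.84$, then

$$A>(1-0.638\cdot0.84)/0.362>1.28.$$

So Lemma 1 or Lemma 2 gives $\mathbf EF(X)\ge\theta$, where $F\in\{F_L,F_S\}$ corresponds to the chosen reservation.

We may generate $Y$ by keeping each element of $X$ independently with probability $\mu$. The element defining $F_L(X)$ survives with probability $\mu$. Also,

$$F_S(Y)\ge\frac{S(Y)}{S(X)}F_S(X)\qquad\text{when }S(X)>0.$$

In both cases $\mathbf EF(Y)\ge\mu\,\mathbf EF(X)\ge\theta\mu$. Summing over the resources in their original units and using (1) completes the proof. ∎

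### 6.1 Parameter-dependent bounds for replicated resources

Call two resources *identical* if they have the same capacity and the same size for every type. STW's hospital experiments have between 5 and 33 such sessions per day.

**Theorem 2.** *In the utilization model, consider a group $J$ of $k\ge2$ identical resources. Pool the customers statically routed to $J$, and assign each to the first resource of $J$ in which she fits. In any arrival order, the expected allocation is at least $\alpha_k\sum_{j\in J}U_j$, where*

$$\alpha_k=\mathbf E\min\{N_k/k,\,1/2\},\qquad N_k\sim\mathrm{Poisson}(k).$$

*The sequence $\alpha_k$ is nondecreasing and tends to $1/2$, with $\alpha_2>0.432$, $\alpha_3>0.450$ and $\alpha_4>0.472$.*

*Proof.* Scale the capacities to 1. Let $S$ be the pooled demand, and write $\mathbf ES=k\mu$ with $\mu\le1$.

If some customer is rejected, no resource of $J$ is empty. Any two of them then have total load above 1, because the first customer in the later one did not fit in the earlier one. The allocation is therefore always at least $\min\{S,k/2\}$.

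Round each size to 0 or 1, preserving its mean. Jensen's inequality and the thinning argument of Theorem 1 give

$$\mathbf E\min\{S,k/2\}\ge\mathbf E\min\{\mathrm{Poisson}(k\mu),k/2\}\ge k\mu\,\alpha_k.$$

Finally, $N_k/k$ is an average of $k$ i.i.d. variables of mean 1. Such averages decrease in convex order and converge to 1, which gives the monotonicity and the limit. Direct calculation gives $\alpha_2=(1-e^{-2})/2$, $\alpha_3=\frac12-e^{-3}$ and $\alpha_4=\frac12-\frac32e^{-4}$. ∎

The limit 1/2 cannot be improved relative to (1). With abundant requests of size just above half the capacity, the LP fills every resource, while each can hold only one request.

## 7. Improving the Bound

We now allow arbitrary rewards and compare with ON. By Proposition 1, static routing has to be abandoned. Instead, each resource follows its own acceptance rule on a partly simulated stream, and each real customer goes to the willing resource that values her most.

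We keep the notation of Section 5. In the *reduced model* for resource $j$, each period $k$ independently brings at most one request, of type $i$ with probability $p_{ki}$. A *rule* is a function $\pi(k,i,s)\in\{0,1\}$ that vanishes when $u_{ij}>s$. Let $S_k$ be the remaining capacity at the start of period $k$ under this rule, and put

$$q_{ki}(\pi)=\mathbf E\,\pi(k,i,S_k).$$

**Lemma 3.** *Given $j$ and $\beta$, one can compute, in time polynomial in $n,m,K$ and $1/\delta$, a rule $\pi$ with*

$$\sum_{k,i}p_{ki}\rho_{kij}\,q_{ki}(\pi)\ge V_j(\beta)-\delta W/m.$$

*Proof.* Write

$$(T_kf)(s)=\Big(1-\sum_ip_{ki}\Big)f(s)+\sum_ip_{ki}\max\{f(s),\ \rho_{kij}+f(s-u_{ij})\},$$

omitting the second entry of the maximum when $u_{ij}>s$. This shows that $T_k$ preserves order, commutes with adding constants, and maps nondecreasing step functions to nondecreasing step functions.

Put $\eta=\delta W/(mK)$, $g_{K+1}=0$ and $g_k=\eta\lfloor T_kg_{k+1}/\eta\rfloor$. Backward induction gives

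$$0\le g_k\le f_k\le W,\qquad g_k\ge f_k-(K+1-k)\eta.$$

Each $g_k$ is nondecreasing, so it has at most $mK/\delta+1$ steps. Every breakpoint of $T_kg_{k+1}$ has the form $z$ or $z+u_{ij}$, where $z$ is zero or a breakpoint of $g_{k+1}$. All the $g_k$ can thus be computed in polynomial time.

Let $\pi$ accept exactly when $u_{ij}\le s$ and $\rho_{kij}+g_{k+1}(s-u_{ij})>g_{k+1}(s)$. By backward induction, its expected net reward from period $k$ onward is at least $T_kg_{k+1}\ge g_k$. Its total expected net reward is the left side of the claim, and $g_1(c_j)\ge V_j(\beta)-K\eta$. ∎

**Virtual-Resource (VR) Algorithm:**

1. (Pre-processing step) Put $H=\lceil(m/\delta)^2\rceil$, $\sigma=1/(m\sqrt H)$ and $\beta^1=0$. For $h=1,\dots,H$:
   - For each $j$, compute a rule $\pi_j^h$ by Lemma 3 at prices $\beta^h$.
   - Simulate each rule once in its reduced model, obtaining capacities $S^h_{jk}$.
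   - Put $G^h_{ki}=\sum_j\pi^h_j(k,i,S^h_{jk})-1$.
   - Let $\beta^{h+1}_{ki}$ be the projection of $\beta^h_{ki}+\sigma G^h_{ki}$ onto $[0,1]$.
2. (Reservation step) Each resource $j$ independently draws its rule $\pi_j$ uniformly from $\pi_j^1,\dots,\pi_j^H$. It starts with *virtual capacity* $s_j=c_j$.
3. (Simulation step) Alongside the real customers, generate independent *dummy* customers of each type $i$ at Poisson rate $(m-1)\lambda_i(t)$.
4. (Routing step) During period $k$, resource $j$ is *willing* for type $i$ if it has been shown no customer in this period and $\pi_j(k,i,s_j)=1$. The *leader* for type $i$ is the willing resource with largest $r_{ij}$, with ties broken by index. If none is willing, the leader is resource 1. Show a real customer to her leader. Show a dummy to a uniformly random resource other than her leader.
5. (Admission step) If the resource $j$ shown the customer is willing, reduce $s_j$ by $u_{ij}$, and assign the customer to $j$ if she is real. Reject all other real customers.

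Real consumption never exceeds virtual consumption, so VR is feasible.

We first show that pre-processing finds rules of high value that rarely overbook a customer on average. Define

$$\bar q_{kij}=\frac1H\sum_hq_{ki}(\pi^h_j),\qquad \Phi=\sum_{k,i}p_{ki}\Big[\sum_jr_{ij}\bar q_{kij}-\bar r_i\Big(\sum_j\bar q_{kij}-1\Big)^+\Big].$$

These quantities are used only in the analysis.

**Lemma 4.** $\mathbf E\Phi\ge\mathrm{ON}-4\delta W$.

*Proof.* Fix $(k,i)$ and suppress these indices. Since $|G^h|\le m$, for $z\in\{0,1\}$ we have

$$(\beta^{h+1}-z)^2\le(\beta^h-z)^2+2\sigma G^h(\beta^h-z)+\sigma^2m^2.$$

Summing gives $\sum_h(z-\beta^h)G^h\le m\sqrt H\le\delta H$. Maximizing over $z$ yields

$$\Big(\frac1H\sum_hG^h\Big)^+\le\frac1H\sum_h\beta^hG^h+\delta.$$

Let $\gamma^h=\sum_jq_{ki}(\pi^h_j)-1$, the conditional expectation of $G^h$ given the earlier rounds. Then $\mathbf E[\beta^hG^h]=\mathbf E[\beta^h\gamma^h]$. The martingale differences $G^h-\gamma^h$ have variance at most $m^2$, so their average has expected absolute value at most $m/\sqrt H\le\delta$. Hence

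$$\mathbf E\Big(\sum_j\bar q_{kij}-1\Big)^+\le\mathbf E\Big[\frac1H\sum_h\beta^h\gamma^h\Big]+2\delta.$$

Multiply by $p_{ki}\bar r_i$, sum over $(k,i)$, and substitute into $\Phi$:

$$\mathbf E\Phi\ge\frac1H\sum_h\mathbf E\Big[\sum_{k,i}p_{ki}\bar r_i\beta^h_{ki}+\sum_j\sum_{k,i}p_{ki}(r_{ij}-\beta^h_{ki}\bar r_i)\,q_{ki}(\pi^h_j)\Big]-2\delta W.$$

By Lemma 3 and Proposition 2, each bracket is at least $\mathrm{ON}-2\delta W$. ∎

The leader depends on the states of all the resources. The dummies exactly cancel the dependence that this would otherwise create.

**Lemma 5.** *Conditional on Steps 1 and 2, the streams of times and types shown to the $m$ resources are independent, and each has the law of the real arrival process.*

*Proof.* For $m=1$ there is nothing to prove. Otherwise, real and dummy customers together form Poisson processes with rates $m\lambda_i(t)$. Conditional on all their times and types, each customer is real independently with probability $1/m$.

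Reveal the customers' status and routing in time order. The current leader is determined by what has already been revealed. It is shown the current customer with probability $1/m$. Every other resource is shown her with probability

$$\frac{m-1}{m}\cdot\frac1{m-1}=\frac1m.$$

The recipients are thus i.i.d. uniform and independent of the times and types. The claim follows from Poisson splitting. ∎

We combine these lemmas to obtain the guarantee.

**Theorem 3.** *Let arrivals be Poisson with known rates, let sizes and nonnegative rewards be arbitrary, and let $\varepsilon\in(0,1)$. With $\delta=\varepsilon/(4n(1+\Lambda))$, VR runs in expected time polynomial in the input, $\Lambda$ and $1/\varepsilon$, and*

$$\mathbf E[\mathrm{ALG}]\ge(1-1/e)(1-\varepsilon)\,\mathrm{ON}.$$

*If each type has positive reward at no more than $\Delta$ resources, the factor $1-1/e$ improves to $\kappa=1-(1-1/\Delta)^\Delta$.*

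*Proof.* We may always take $\Delta=m$, and $\kappa\ge1-1/e$. It therefore suffices to prove the bound with $\kappa$.

Condition on Step 1. Fix a type $i$ and a time $t$ in period $k$. Let $Z_j=r_{ij}$ if $j$ is willing for $i$ just before $t$, and let $Z_j=0$ otherwise. This variable depends only on $j$'s rule and $j$'s stream. By Lemma 5, the $Z_j$ are independent.

Resource $j$ responds only to the first customer it is shown in each period. Its virtual capacities at the starts of periods therefore follow the reduced model. Independently of these capacities up to period $k$, it is shown nobody during $[t_{k-1},t)$ with probability $\omega(t)$. So it is willing with probability $\omega(t)\bar q_{kij}$.

For $z\ge0$, put $Q(z)=\sum_jP(Z_j>z)$. At most $\Delta$ terms are nonzero. By the arithmetic–geometric mean inequality and concavity,

$$P(\max_jZ_j>z)\ge1-\big(1-Q(z)/\Delta\big)^\Delta\ge\kappa\min\{Q(z),1\}.$$

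Since $Q(z)\le\omega(t)\sum_j\bar q_{kij}$ and $\omega(t)\le1$,

$$\min\{Q(z),1\}\ge Q(z)-\omega(t)\Big(\sum_j\bar q_{kij}-1\Big)^+.$$

Integrating over $z\in[0,\bar r_i]$ gives

$$\mathbf E\max_jZ_j\ge\kappa\,\omega(t)\Big[\sum_jr_{ij}\bar q_{kij}-\bar r_i\Big(\sum_j\bar q_{kij}-1\Big)^+\Big].\tag{4}$$

A real type-$i$ customer arriving at $t$ earns exactly $\max_jZ_j$, which is determined by the history before $t$. The expected reward of VR is therefore obtained by integrating the left side of (4) against $\lambda_i(t)\,dt$ and summing over $i$. By the definition of $p_{ki}$, it is at least $\kappa\Phi$.

Removing the conditioning and applying Lemma 4 and (2),

$$\mathbf E[\mathrm{ALG}]\ge\kappa(\mathrm{ON}-4\delta W)\ge\kappa(1-\varepsilon)\,\mathrm{ON}.$$

For the running time, $K$, $H$ and $1/\delta$ are polynomial in $n,m,\Lambda$ and $1/\varepsilon$. Pre-processing makes $mH$ calls to Lemma 3. The online phase handles $m\Lambda$ customers in expectation and evaluates $m$ rules for each. ∎

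## References

Adelman D, Mersereau AJ (2008) Relaxations of weakly coupled stochastic dynamic programs. *Operations Research* 56(3).

Alaei S, Hajiaghayi M, Liaghat V (2013) The online stochastic generalized assignment problem. *APPROX*.

Aouad A, Sarıtaç Ö (2022) Dynamic stochastic matching under limited time. *Operations Research* 70(4).

Braverman M, Derakhshan M, Molina Lovett A (2022) Max-weight online stochastic matching: Improved approximations against the online benchmark. *EC*.

Cygan M, Jeż Ł, Sgall J (2016) Online knapsack revisited. *Theory of Computing Systems* 58(1).

Fleischer L, Goemans MX, Mirrokni VS, Sviridenko M (2011) Tight approximation algorithms for maximum separable assignment problems. *Mathematics of Operations Research* 36(3).

Halman N, Klabjan D, Mostagir M, Orlin J, Simchi-Levi D (2009) A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research* 34(3).

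Jiang J, Ma W, Zhang J (2022) Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. *SODA*; arXiv:2107.02058.

Li J, Yuan W (2013) Stochastic combinatorial optimization via Poisson approximation. *STOC*; arXiv:1211.1149.

Ma W, Simchi-Levi D, Zhao J (2019) The competitive ratio of threshold policies for online unit-density knapsack problems. arXiv:1907.08735.

Papadimitriou C, Pollner T, Saberi A, Wajc D (2021) Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *EC*.

Stein C, Truong V-A, Wang X (2020) Advance service reservations with heterogeneous customers. *Management Science* 66(7):2929–2950; arXiv:1805.05554.

Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
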